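# MINRES for ill posed optimality systems: residual bounds uniform in the regularization parameter and an optimal block weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal residual (MINRES) method, in exact arithmetic, for the optimality systems of Tikhonov regularized linear inverse problems with a well posed state equation. For severely ill posed problems, Nielsen and Mardal proved that $O(\ln^2(1/\alpha)+\ln(1/\alpha)\ln(1/\epsilon))$ iterations reduce the residual by a factor $\epsilon$, where $\alpha$ is the regularization parameter. We show that the same method brings the residual below $\epsilon$ times the size of the data and the initial guess within $O(\ln(1/\epsilon)\min\{\ln(1/\alpha),\ln(1/\epsilon)\})$ iterations. For fixed data and tolerance and a zero initial guess, the iteration count therefore stays bounded as $\alpha\to0$. If the blocks of the preconditioner are multiplied by suitable scalars, $O(\ln^2(1/\alpha)+\ln(1/\epsilon))$ iterations suffice for every right-hand side. This drops to $O(\ln(1/\alpha)+\sqrt{\ln(1/\epsilon)})$ when the preconditioned state operator is unitary. Finally, we consider normalized problems with arbitrary prescribed bounds on the singular values of the forward map and on the condition number of the state operator. Up to absolute constants, we determine how many rounds of products with the blocks a deterministic algorithm needs, in the worst case, to make the residual small relative to the data. Weighted MINRES attains this number.

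**Key words.** PDE constrained optimization, KKT systems, MINRES, inverse problems, all-at-once method, complexity

**AMS subject classifications.** 65F08, 65F10, 65J22, 65N21, 65Y20

## 1. Introduction

An all-at-once method for a PDE constrained inverse problem updates the control, the state and the Lagrange multiplier together. It avoids exact solves of the state equation, but it must handle an indefinite system that becomes ill conditioned as the regularization is removed.

Let $H_1$, $H_2$ and $H_3$ be real Hilbert spaces for the control, the state and the observations. Given $d\in H_3$ and $\alpha>0$, consider

$$
\min_{v\in H_1,\,u\in H_2}\ \tfrac12\|Tu-d\|^2+\tfrac12\alpha\|v\|^2\quad\text{subject to}\quad Au=-Bv. \tag{1.1}
$$

The optimality system is $\mathcal A_\alpha p=b$, where

$$
\mathcal A_\alpha=\begin{bmatrix}\alpha I&0&B^*\\0&T^*T&A^*\\B&A&0\end{bmatrix},\qquad p=\begin{bmatrix}v\\u\\w\end{bmatrix},\qquad b=\begin{bmatrix}0\\T^*d\\0\end{bmatrix}. \tag{1.2}
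$$

For a PDE, the blocks are understood to include the Riesz map preconditioner. We write $p^*=(v^*,u^*,w^*)$ for the solution, $p_k$ for the iterates of MINRES [15], and $r_k=b-\mathcal A_\alpha p_k$.

Nielsen and Mardal [14, Theorems 4.5 and 6.1] located the spectrum of $\mathcal A_\alpha$ for severely ill posed problems. They deduced that $\|r_k\|\le\epsilon\|r_0\|$ after

$$
O\big(\ln^2(e/\alpha)+\ln(e/\alpha)\ln(e/\epsilon)\big) \tag{1.3}
$$

iterations, although their computations showed growth closer to $\ln(1/\alpha)$. We improve this result in three ways.

**(a)** For the same method and the same problems, $\|r_k\|\le\epsilon(\|d\|+\|p_0\|)$ holds after
$$
O\big(\ln(e/\epsilon)\,\min\{\ln(e/\alpha),\ln(e/\epsilon)\}\big)
$$
iterations. This is at most linear in $\ln(1/\alpha)$, and it is bounded uniformly in $\alpha$. The underlying theorem also implies (1.3) and covers mildly ill posed problems.

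**(b)** Normalize the operators as in section 2, let $\kappa$ bound the condition number of $A$, and put $g=\ln\frac{\kappa+1}{\kappa-1}$. We multiply the three blocks of the preconditioner by scalars that depend on $\alpha$ and $\epsilon$. In the severely ill posed case, and for every right-hand side, both the residual and the error are then at most $\epsilon\|r_0\|$ after
$$
O(L+L^2/g)\ \text{ iterations},\qquad L=\ln(e/\alpha)+\sqrt{\ln(1/\epsilon)}.
$$
The product term in (1.3) has disappeared, and for $\kappa=1$ so has the square.

**(c)** Consider deterministic algorithms that access $A$, $B$, $T$ and their adjoints only through products with vectors, and that must achieve a residual of at most $\epsilon\|d\|$, with $\epsilon\le1/48$. Over the normalized problems with any given $\kappa$ and any given bounds on the singular values, weighted MINRES is worst-case optimal up to an absolute constant.

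Part (a) concerns the residual, as does (1.3). We also prove that no such algorithm has an $\alpha$-independent worst-case count for the error when the singular values decay exponentially. All results assume exact arithmetic.

Preconditioners that are robust in $\alpha$ are known for particular problems [10, 16], and weak dependence on $\alpha$ was obtained in [13]. The augmented Lagrangian preconditioner of [1] applies more widely. These methods exploit the structure of the problem or require additional solves, for instance with fourth order operators. The weighting in (b) needs only scalar multiplications. That block scalings affect MINRES is well known [8]. They also change the norm being minimized [18], so we state every result in the original norm.

Several of our tools are borrowed. Products of Chebyshev polynomials and linear factors are used in [2, 14]. Bounds for conjugate gradients that combine a source condition with singular value decay go back to Nemirovskii [11]; see also Hanke [9]. Part (a) carries that idea over to the indefinite system (1.2). A recent condition-free theory for the backward error of semidefinite systems is given in [7].

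The lower bound uses Nemirovsky's resisting oracle [12] and a zero-chain in the sense of [4]. Chains nested inside chains appear in bilevel optimization [5]. The product complexity of a single linear system, including randomized algorithms, is determined in terms of condition numbers in [6, 17]. Our construction differs in that the length of the inner chains is tied to the singular values of the forward map.

Sections 2 and 3 contain the assumptions and the weighting, and section 4 describes the spectrum. Upper bounds are proved in section 5 and lower bounds in section 6.

## 2. Assumptions

Throughout, $\alpha,\epsilon\in(0,1]$. The positive constants $c$ and $C$ never depend on $\alpha$, $\epsilon$, the data or the dimensions of the spaces. We write $x\asymp y$ for $cy\le x\le Cy$.

**(A1)** The operators $A:H_2\to H_2$, $B:H_1\to H_2$ and $T:H_2\to H_3$ are linear, $A$ is invertible, and $\|A\|,\|A^{-1}\|,\|B\|,\|T\|\le M$.

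The forward map is $F=-TA^{-1}B$. Its approximation numbers are $\sigma_i(F)=\inf\{\|F-X\|:\operatorname{rank}X<i\}$. For compact $F$ these are the singular values.

**(A2)** $\sigma_i(F)\le\sigma_i$ for a given nonincreasing sequence $(\sigma_i)$.

We call the problem *severely* ill posed if $\sigma_i\le c_0e^{-c_1i}$, and *mildly* ill posed if $\sigma_i\le c_0i^{-q}$, where $c_0,c_1,q>0$. Put

$$
N(s)=\#\{i:\sigma_i>s\}.
$$

By the min-max principle, the spectral projection of $F^*F$ for $(s^2,\infty)$ has rank at most $N(s)$.

For the weighted method and the lower bounds we normalize the problem.

**(A3)** $\|A^{-1}\|,\|B\|,\|T\|\le1$, $\ \|A\|\le\kappa$, and $\sigma_1=1$.

The norm bounds can be arranged, with $\kappa=\|A\|\|A^{-1}\|$, by rescaling the state equation, the control and the objective with factors controlled by $M$. Then $\|F\|\le1$, so $\sigma_1=1$ imposes no condition.

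## 3. Optimality system and block weights

The lower right part of $\mathcal A_\alpha$ is invertible:

$$
K=\begin{bmatrix}T^*T&A^*\\A&0\end{bmatrix},\qquad K^{-1}=\begin{bmatrix}0&A^{-1}\\A^{-*}&-A^{-*}T^*TA^{-1}\end{bmatrix}.
$$

Define

$$
S=\alpha I+F^*F,\qquad Zv=(v,\,-A^{-1}Bv,\,-A^{-*}T^*Fv),\qquad \mathcal K=\operatorname{diag}(0,K^{-1}).
$$

Direct multiplication gives $\mathcal A_\alpha Zv=(Sv,0,0)$ and $Z^*b=F^*d$. Hence, for every $p=(v,u,w)$,

$$
Z^*(b-\mathcal A_\alpha p)=F^*d-Sv. \tag{3.1}
$$

The right-hand side is minus the gradient of the reduced Tikhonov functional, so the residual controls this gradient. The Schur complement formula for the inverse [3] takes the form

$$
\mathcal A_\alpha^{-1}=ZS^{-1}Z^*+\mathcal K. \tag{3.2}
$$

*Remark.* The hypothesis in [14] is that $\mathcal A_0$ is compact with exponentially decaying eigenvalues. Since $F^*F=Z^*\mathcal A_0Z$, we have $\sigma_i(F)^2\le\|Z\|^2|\lambda_i(\mathcal A_0)|$ when the eigenvalues are ordered by modulus. That hypothesis therefore implies severe ill-posedness in our sense. It also forces $\dim H_2<\infty$, because the invertible operator $A$ is a block of $\mathcal A_0$. Assumption (A2) has no such restriction.

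For $0<\omega\le1$ let $D=\operatorname{diag}(\omega^3I,\omega^2I,I)$. By *weighted MINRES* we mean MINRES applied to

$$
\tilde{\mathcal A}\tilde p=Db,\qquad \tilde{\mathcal A}=\omega^{-2}D\mathcal A_\alpha D,\qquad p=\omega^{-2}D\tilde p.
$$

In a PDE code, this amounts to multiplying the three diagonal blocks of the preconditioner by $\omega^6$, $\omega^4$ and $1$. The weighted system is again of the form (1.2), with

$$
(A,B,T,\alpha,d)\quad\text{replaced by}\quad(A,\ \omega B,\ \omega T,\ \omega^4\alpha,\ \omega d). \tag{3.3}
$$

Its forward map is $\omega^2F$, and its residual $\tilde r=Dr$ satisfies

$$
\|\tilde r\|\le\|r\|\le\omega^{-3}\|\tilde r\|. \tag{3.4}
$$

## 4. Eigenvalues

In this section we fix numbers

$$
\gamma\ge\max\{1,\|K^{-1}\|\},\qquad \zeta\ge\|Z\|^2,\qquad \bar a\ge\|\mathcal A_\alpha\|,\qquad a=1/\gamma .
$$

### 4.1. Basic bounds

The first term in (3.2) is positive semidefinite, so

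$$
-\gamma I\le\mathcal A_\alpha^{-1}\le(\zeta/\alpha+\gamma)I. \tag{4.1}
$$

Taking reciprocals gives the following.

**Lemma 4.1.** *Under (A1),* $\operatorname{sp}(\mathcal A_\alpha)\subset[-\bar a,-a]\cup[\alpha/(\zeta+\gamma\alpha),\bar a]$.

### 4.2. The right-hand side

We measure initial residuals in the norm $\|r\|_*=\||\mathcal A_\alpha|^{-1/2}r\|$. The next lemma shows that $b$ is bounded in this norm uniformly in $\alpha$, without any smoothness assumption on $d$.

**Lemma 4.2.** *Under (A1), for all $r$ and $p$,*

$$
\|r\|_*^2\le(\zeta/\alpha+3\gamma)\|r\|^2,\qquad \|b\|_*^2\le(1+3\gamma\|T\|^2)\|d\|^2,\qquad \|\mathcal A_\alpha p\|_*^2\le\bar a\|p\|^2 .
$$

*Proof.* By (4.1), the spectral theorem and (3.2),

$$
|\mathcal A_\alpha|^{-1}\le\mathcal A_\alpha^{-1}+2\gamma I\le ZS^{-1}Z^*+3\gamma I.
$$

This gives the first bound. The second follows from $Z^*b=F^*d$ and $FS^{-1}F^*\le I$. The third is $(|\mathcal A_\alpha|p,p)\le\bar a\|p\|^2$. ∎

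### 4.3. Spectrum

We will let the width of the cluster near zero vary, and we need its end points accurately.

**Theorem 4.3.** *Assume (A1) and (A2). Let $s>0$ and $\mu=\alpha+s^2$, with $\gamma\mu\le1/2$ and $N(s)<\infty$. Then*

$$
\operatorname{sp}(\mathcal A_\alpha)\subset[-\bar a,-a]\cup\Big[\frac{\alpha}{\zeta+\gamma\alpha},\ \mu+2\gamma\mu^2\Big]\cup\{\lambda_1,\dots,\lambda_m\}\cup[a,\bar a],
$$

*where $m\le N(s)$ and $\mu+2\gamma\mu^2<\lambda_i<a$.*

*Proof.* Let $S_1=(\alpha I+\min\{F^*F,s^2\})^{-1}$, defined by the functional calculus. Then $S_1\ge\mu^{-1}I$, and $S^{-1}-S_1$ has rank at most $N(s)$.

Since $Z^*Z\ge I$, we have $S_1^{1/2}Z^*ZS_1^{1/2}\ge\mu^{-1}I$. The spectrum of $ZS_1Z^*$ therefore lies in $\{0\}\cup[\mu^{-1},\infty)$. Consequently $X=ZS_1Z^*+\mathcal K$ has no spectrum in the open interval $\mathcal I=(\gamma,\mu^{-1}-\gamma)$.

By (3.2), $\mathcal A_\alpha^{-1}-X$ has rank at most $N(s)$. Suppose the spectral subspace of $\mathcal A_\alpha^{-1}$ for $\mathcal I$ had a larger dimension. It would then contain a unit vector $p$ with $Xp=\mathcal A_\alpha^{-1}p$. With $x_0$ the midpoint of $\mathcal I$, we would get $\|(X-x_0)p\|<|\mathcal I|/2$, which is impossible.

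Thus $\mathcal A_\alpha$ has at most $N(s)$ spectral points in $(\mu/(1-\gamma\mu),a)$. Since $\mu/(1-\gamma\mu)\le\mu+2\gamma\mu^2$, Lemma 4.1 completes the proof. ∎

## 5. Convergence analysis

We first state the results and discuss them, and then give the proofs. For $\epsilon\le s\le1$ define

$$
\nu(s)=\frac{\operatorname{arsinh}(\sqrt\alpha/\epsilon)}{\operatorname{arsinh}(\sqrt\alpha/s)},\qquad \ell(s)=1+\frac{\ln(e/s)}{g},\qquad g=\ln\frac{\kappa+1}{\kappa-1},
$$

with $1/g=0$ when $\kappa=1$. Roughly, $N(s)$ polynomial factors remove the singular values above $s$, another $\nu(s)$ factors damp the rest, and each factor costs $\ell(s)$ iterations.

We will often use that, for $t\ge1$ and $x\ge0$,

$$
t\sinh x\le\sinh(tx)\le te^{(t-1)x}\sinh x,\qquad \operatorname{arsinh}(tx)\le t\operatorname{arsinh}x. \tag{5.1}
$$

In particular, $1\le\nu(s)\le s/\epsilon$.

**Theorem 5.1.** *Assume (A1) and (A2), and let $\max\{\epsilon,\sqrt\alpha\}\le s\le1$. There is a constant $C$, depending only on $M$, such that the MINRES residuals for (1.2) satisfy*

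$$
\|r_k\|\le\epsilon\,\min\big\{\|d\|+\|p_0\|,\ \alpha^{-1/2}\|r_0\|\big\} \tag{5.2}
$$

*whenever $k\ge C\,(N(s)+\nu(s))\ln(e/s)$. The bound $\epsilon\alpha^{-1/2}\|r_0\|$ holds for arbitrary right-hand sides.*

**Corollary 5.2.** *Under (A1) and (A2), inequality (5.2) holds whenever*

$$
\begin{aligned}
k&\ge C\ln(e/\epsilon)\min\{\ln(e/\alpha),\ln(e/\epsilon)\}&&\text{in the severely ill posed case},\\
k&\ge C\epsilon^{-1/(q+1)}\ln(e/\epsilon)&&\text{in the mildly ill posed case}.
\end{aligned}
$$

*Here $C$ depends only on $M$ and the decay constants.*

To compare this with (1.3), let $r_0\ne0$ and replace $\epsilon$ by $\epsilon/\rho$, where

$$
\rho=\max\Big\{1,\ \min\Big\{\frac{\|d\|+\|p_0\|}{\|r_0\|},\ \alpha^{-1/2}\Big\}\Big\}.
$$

In the severely ill posed case, the criterion $\|r_k\|\le\epsilon\|r_0\|$ of [14] is then met as soon as

$$
k\ge C\ln(e\rho/\epsilon)\,\min\{\ln(e/\alpha),\ln(e\rho/\epsilon)\}. \tag{5.3}
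$$

Inserting $\rho\le\alpha^{-1/2}$ recovers (1.3). However, for $p_0=0$ we have $\rho\le\max\{1,\|d\|/\|T^*d\|\}$, which does not involve $\alpha$. More generally, fix $d$ and any $p_0$ with $\mathcal A_0p_0\ne b$. Then $\rho$ stays bounded as $\alpha\to0$, and so does the number of iterations. For bounded $\rho$, the bound (5.3) grows linearly in $\ln(1/\alpha)$ before it levels off. This is consistent with the nearly linear growth reported in [14].

We turn to the weighted method. Its residuals $r_k=b-\mathcal A_\alpha p_k$ are measured in the original norm.

**Theorem 5.3.** *Assume (A1)–(A3), let $\epsilon\le s\le1$, and take $\omega=s/8$. There is an absolute constant $C$ such that, for*

$$
k\ge C\,(N(s)+\nu(s))\,\ell(s),
$$

*weighted MINRES satisfies*

1. *$\|r_k\|\le\epsilon\|d\|$ for the system (1.2) with $p_0=0$;*
2. *$\|r_k\|\le\epsilon\,\omega^{-3}\alpha^{-1/2}\|r_0\|$ for any right-hand side and any $p_0$.*

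**Corollary 5.4.** *Assume (A1)–(A3) and that the problem is severely ill posed. Let*

$$
L=\ln(e/\alpha)+\sqrt{\ln(1/\epsilon)},\qquad \omega=e^{1-L}/8.
$$

*For any right-hand side and any $p_0$, weighted MINRES gives*

$$
\max\{\|r_k\|,\|p_k-p^*\|\}\le\epsilon\|r_0\|\qquad\text{for}\quad k\ge C(L+L^2/g).
$$

*Here $C$ depends only on $c_0$ and $c_1$.*

For fixed $\kappa$ the count is $O(\ln^2(e/\alpha)+\ln(1/\epsilon))$, so the coefficient of $\ln(1/\epsilon)$ no longer depends on $\alpha$. For $\kappa=1$ the count is $O(L)$. In that case $A^{-1}=A^*$, and conjugate gradients applied to $S$ would be a natural alternative. The corollary shows how the cost changes as the preconditioner for the state equation becomes inexact. With exact Riesz maps, Examples 1 and 3 of [14] have $\kappa=1$, and Example 2 has $\kappa\le3$.

The proofs use the following polynomial, which is constructed in Appendix A.

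**Lemma 5.5.** *Let $0<a<\bar a$ and $\beta,\tau>0$ with $\beta+\tau^2\le a$. Let*

$$
\Sigma=\{a\le|\lambda|\le\bar a\}\cup[\beta,\beta+\tau^2]\cup\{\lambda_1,\dots,\lambda_m\},\qquad \beta+\tau^2<\lambda_i<a.
$$

*Put $g'=\ln\frac{\bar a+a}{\bar a-a}$ and $\psi=\operatorname{arsinh}(\sqrt\beta/\tau)$. For each integer $n\ge1$ there is a polynomial $P$ with $P(0)=1$ such that*

$$
\max_{\lambda\in\Sigma}\sqrt{|\lambda|}\,|P(\lambda)|\le\frac{2\sqrt\beta}{\sinh(n\psi)},\qquad \deg P\le C(m+n)\Big(1+\frac{\ln(ea/\tau^2)}{g'}\Big),
$$

*with an absolute constant $C$.*

MINRES minimizes $\|P(\mathcal A_\alpha)r_0\|$ over all polynomials of degree at most $k$ with $P(0)=1$. If $\operatorname{sp}(\mathcal A_\alpha)\subset\Sigma$ and $k$ is at least the degree in the lemma, the spectral theorem gives

$$
\|r_k\|\le\frac{2\sqrt\beta}{\sinh(n\psi)}\,\|r_0\|_*. \tag{5.4}
$$

*Proof of Theorem 5.1.* Choose $\gamma$, $\zeta$ and $\bar a\ge2$ depending only on $M$, and set

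$$
\beta=\frac{\alpha}{\zeta+2\gamma}\le\frac a2,\qquad \tau^2=\min\{a-\beta,\,4s^2\}.
$$

If $\tau^2=a-\beta$, Lemma 4.1 gives $\operatorname{sp}(\mathcal A_\alpha)\subset\Sigma$ with $m=0$. Otherwise $\mu\le2s^2\le a/2$, so $\mu+2\gamma\mu^2\le2\mu\le\tau^2$. Theorem 4.3 then gives the inclusion with $m\le N(s)$.

In both cases $cs\le\tau\le2s$, and (5.1) yields $\psi\ge c\operatorname{arsinh}(\sqrt\alpha/s)$. Given $C_1\ge1$, take $n=\lceil C_1\nu(s)/c\rceil$. Then $\sinh(n\psi)\ge C_1\sqrt\alpha/\epsilon$, and (5.4) gives

$$
\|r_k\|\le2\epsilon\|r_0\|_*/C_1.
$$

By Lemma 4.2, $\|r_0\|_*$ is at most a constant times the minimum in (5.2). A sufficiently large $C_1=C_1(M)$ therefore proves (5.2). Since $g'$ depends only on $M$, the degree is at most $C(N(s)+\nu(s))\ln(e/s)$. ∎

*Proof of Corollary 5.2.* If $\sqrt\alpha\ge\epsilon$, then $\nu(\sqrt\alpha)\le C\ln(e/\epsilon)$.

In the severely ill posed case take $s=\max\{\epsilon,\sqrt\alpha\}$. Then $N(s)+\nu(s)\le C\ln(e/\epsilon)$ and $\ln(e/s)\le\min\{\ln(e/\alpha),\ln(e/\epsilon)\}$.

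In the mildly ill posed case take $s=\max\{\epsilon^{q/(q+1)},\sqrt\alpha\}$. Then $N(s)\le C\epsilon^{-1/(q+1)}$. The same bound holds for $\nu(s)$, by $\nu(s)\le s/\epsilon$ or by the first observation. ∎

*Proof of Theorem 5.3.* We apply section 4 to the problem (3.3). Under (A3), admissible constants are

$$
\gamma=1+\omega^2,\qquad \zeta=1+\omega^2+\omega^6,\qquad \bar a=\kappa+2\omega.
$$

*The small eigenvalues.* Since $\omega\le1/8$, we have $\zeta+\gamma\omega^4\alpha\le1+2\omega^2$. Put

$$
\beta=\frac{\omega^4\alpha}{1+2\omega^2},\qquad \tau=2\omega^2s .
$$

Then $\beta+\tau^2\le5\omega^4\le a$. Use Theorem 4.3 with threshold $\omega^2s$ for the forward map $\omega^2F$. Here $\mu=\omega^4(\alpha+s^2)\le2\omega^4$, and

$$
\mu+2\gamma\mu^2\le\beta+\omega^4(s^2+2\omega^2+16\omega^4)\le\beta+\tau^2.
$$

Hence $\operatorname{sp}(\tilde{\mathcal A})\subset\Sigma$ with $m\le N(s)$.

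*The residual.* We have $\sqrt\beta/\tau\ge\sqrt\alpha/(3s)$. For $n=\lceil12\nu(s)\rceil$, (5.1) gives $\sinh(n\psi)\ge4\sqrt\alpha/\epsilon$. By (3.4) and (5.4),

$$
\|r_k\|\le\omega^{-3}\|\tilde r_k\|\le\frac{\epsilon}{2\omega}\|\tilde r_0\|_*,
$$

where the starred norm now belongs to $\tilde{\mathcal A}$. Lemma 4.2 gives $\|\tilde r_0\|_*\le2\omega\|d\|$ in case 1, and $\|\tilde r_0\|_*\le2\omega^{-2}\alpha^{-1/2}\|r_0\|$ in case 2. These are the claimed estimates.

*The degree.* From $\bar a/a\le\kappa(1+3\omega)$ we obtain

$$
\bar a/a-1\le2(\kappa-1)+s/2\le\max\{4(\kappa-1),\,s\}.
$$

Now $g'=\ln(1+2/(\bar a/a-1))$, and $\ln(1+x/4)\ge\frac14\ln(1+x)$. It follows that

$$
g'\ge\tfrac14\min\{g,\ \ln(e/s)\}.
$$

Since $\tau=s^3/32$, the degree in Lemma 5.5 is at most $C(N(s)+\nu(s))\ell(s)$. ∎

*Proof of Corollary 5.4.* Apply Theorem 5.3 with $s=e^{1-L}$ and with the tolerance $\epsilon'=\epsilon\omega^3\alpha^{3/2}/5\le s$. This gives $\|r_k\|\le\epsilon\alpha\|r_0\|/5$. Under (A3), inequality (4.1) yields $\|\mathcal A_\alpha^{-1}\|\le5/\alpha$, so the error bound follows.

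We have $N(s)\le CL$ and $\ell(s)=1+L/g$. Moreover $\sqrt\alpha/s\ge e^{\sqrt{\ln(1/\epsilon)}}$. For the tolerance $\epsilon'$, therefore,

$$
\nu(s)\le C\,\frac{\ln(1/\epsilon)+L}{1+\sqrt{\ln(1/\epsilon)}}\le CL.
$$

The count in Theorem 5.3 is thus at most $C(L+L^2/g)$. ∎

## 6. Lower bounds

We now compare weighted MINRES with other algorithms. Let $H_1$, $H_2$ and $H_3$ be copies of the space of square summable sequences. An algorithm is given $d$, $\alpha$, $\epsilon$, $\kappa$ and $(\sigma_i)$. In one *round* it applies $A$, $A^*$, $B$, $B^*$, $T$ and $T^*$ to finitely many vectors of its choice. These vectors, and the final output, may be arbitrary deterministic functions of the input and the earlier answers.

An iteration of MINRES, with or without weights, takes two rounds and applies each operator once. The model also includes block methods and inexact reduced space methods. It excludes preconditioners that use further information about the problem.

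Define

$$
\Gamma=\inf_{\epsilon\le s\le1}(N(s)+\nu(s))\,\ell(s).
$$

This number is finite under (A3), since $N(1)=0$.

**Theorem 6.1.** *Let $\kappa\ge1$, let $1=\sigma_1\ge\sigma_2\ge\dots\ge0$, and let $\epsilon\le1/48$. Suppose that a deterministic algorithm uses $k$ rounds and returns $p$ with*

$$
\|b-\mathcal A_\alpha p\|\le\epsilon\|d\|
$$

*for every problem satisfying (A1)–(A3). Then $k\ge\Gamma/1800$. Weighted MINRES, with a suitable $\omega$, achieves this accuracy in at most $C\Gamma$ iterations, where $C$ is absolute.*

No regularity of the sequence $(\sigma_i)$ is required. If $\alpha\le\epsilon^2$, every $s\in[\epsilon,1]$ is admissible in Theorem 5.1. In that range, for fixed $\kappa>1$, unweighted MINRES is already optimal up to a factor depending on $\kappa$.

Appendix B evaluates $\Gamma$ in the two standard cases. For $\sigma_i=e^{-c_1(i-1)}$,

$$
\Gamma\asymp\bar L+\bar L^2/g,\qquad \bar L=\min\{\ln(e/\alpha),\ln(e/\epsilon)\}+\sqrt{\ln(1/\epsilon)}. \tag{6.1}
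$$

For $\sigma_i=i^{-q}$ and $\alpha\le\epsilon^2$,

$$
\Gamma\asymp\epsilon^{-1/(q+1)}\big(1+\ln(e/\epsilon)/g\big). \tag{6.2}
$$

The constants depend only on $c_1$ and $q$, respectively. The error behaves differently from the residual.

**Proposition 6.2.** *Let $\sigma_i=e^{-c_1(i-1)}$, and let $\alpha$ be smaller than a threshold depending on $c_1$. A deterministic algorithm that guarantees $\|v-v^*\|\le\|d\|$ for all problems satisfying (A1)–(A3) needs at least*

$$
c\,\big(\ln(e/\alpha)+\ln^2(e/\alpha)/g\big)
$$

*rounds, where $c$ depends only on $c_1$.*

Together, Theorem 6.1, (6.1) and Proposition 6.2 show that the order $L+L^2/g$ in Corollary 5.4 cannot be improved in this model when $\epsilon\le1/48$. Both lower bounds come from one construction.

**Lemma 6.3.** *Let $0<s\le1$ and $n\ge1$ with $\sigma_n\ge s$. Put $h=s/12$ and $\psi=\operatorname{arsinh}(\sqrt\alpha/(2h))$. For every deterministic algorithm with $k<n\ell(s)/3$ rounds, there is a problem satisfying (A1)–(A3), with $\|d\|=1$, on which the output $p=(v,u,w)$ obeys*

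$$
\|b-\mathcal A_\alpha p\|>\frac{h}{4n}e^{-2(n-1)\psi},\qquad \|v-v^*\|\ge\frac{e^{-2n\psi}}{2h\sqrt n}. \tag{6.3}
$$

*Proof.* *Step 1: one block of the state operator.* We construct a bidiagonal matrix $A_0$, acting on an orthonormal basis $y_0,\dots,y_J$, such that

$$
\|A_0\|\le\kappa,\qquad\|A_0^{-1}\|\le1,\qquad J+1\ge\ell(s)/3,\qquad t:=(A_0^{-1}y_0,y_J)\ge2h.
$$

If $\ln(e/s)/g<2$, take $J=0$ and $A_0=1$. Otherwise let $J=\lfloor\ln(e/s)/g\rfloor\ge2$, $\theta=e^{-g}$ and $\theta'=\sqrt{1-\theta^2}$. Define

$$
Vy_0=\theta y_0+\theta'y_1,\qquad Vy_j=y_{j+1}\ \ (1\le j\le J-2),\qquad Vy_{J-1}=\theta'y_J,\qquad Vy_J=\theta y_J.
$$

Then $\|V\|\le1$. Since $\kappa=(1+\theta)/(1-\theta)$, the matrix $A_0=(I-\theta V)/(1-\theta)$ satisfies both norm bounds. Forward substitution gives

$$
t=\frac{\theta^J}{1+\theta}\ge\frac{s}{2e}\ge2h .
$$

*Step 2: the problem.* Take orthonormal systems $f_1,\dots,f_n$ in $H_1$, $\ y_j^l$ ($0\le j\le J$, $1\le l\le2n$) in $H_2$, and $d_0,\dots,d_n$ in $H_3$. Set $d=d_0$. Let $A$ act as $A_0$ on each of the $2n$ blocks and as the identity on their orthogonal complement. With $\eta_1=n^{-1/2}$ and $\eta_i=1$ for $i>1$, define

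$$
Bf_i=-\frac{\sqrt2\,h}{t}\big(\eta_iy_0^{2i-1}-y_0^{2i}\big),\qquad Ty_J^{2i-1}=\frac{d_{i-1}}{\sqrt2},\qquad Ty_J^{2i}=\frac{d_i}{\sqrt2}\qquad(1\le i\le n).
$$

Let $B$ and $T$ vanish on the orthogonal complements of these arguments. Then $\|B\|,\|T\|\le1$ and

$$
Ff_i=h(\eta_id_{i-1}-d_i).
$$

Thus $F$ has rank $n$ and $\|F\|\le2h\le\sigma_n$. Assumptions (A1)–(A3) hold.

*Step 3: the resisting oracle.* List the chosen vectors as $x_0,x_1,\dots$ in the order

$$
d_0,\ \ y_J^1,\dots,y_0^1,\ \ f_1,\ \ y_0^2,\dots,y_J^2,\ \ d_1,\ \ y_J^3,\dots,y_0^3,\ \ f_2,\ \dots,\ d_n.
$$

Each of the six operators maps a vector $x_j$ in its domain into the span of $x_{j-1}$, $x_j$ and $x_{j+1}$. On vectors orthogonal to all the $x_j$, it acts as the identity or as zero. The index of $f_n$ is $(2n-1)(J+2)$, which exceeds $k$.

Fix $x_0$ and choose the other vectors while the algorithm runs. Once the queries of round $j$ are known, choose $x_j$ orthogonal to all earlier $x_i$ and all queries so far that lie in its space. After round $k$, choose the remaining vectors in the same way, and also orthogonal to the output.

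A query of round $j$ is then orthogonal to every $x_i$ with $i\ge j$, so its answer is determined by $x_0,\dots,x_j$. The answers are therefore consistent with the final problem, and the output satisfies $(v,f_n)=0$.

*Step 4: a test vector.* On the span of the $f_i$, the operator $S/h^2$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entries are $2+\alpha/h^2=2\cosh2\psi$, except for the first, which is $1+1/n+\alpha/h^2$. Put

$$
z_i=\frac{\cosh((2i-1)\psi)}{\cosh\psi}+\frac1n\,\frac{\sinh((2i-2)\psi)}{\sinh2\psi},\qquad z=\sum_{i=1}^nz_if_i.
$$

Then $z_1=1$, $\ z_2=1+1/n+\alpha/h^2$, and $z_{i+1}=2\cosh(2\psi)z_i-z_{i-1}$. Hence

$$
Sz=h^2z_{n+1}f_n,\qquad (F^*d,z)=h/\sqrt n.
$$

By (5.1), $0<z_i\le2e^{2(i-1)\psi}$ for $1\le i\le n+1$.

Since $(v,Sz)=0$, identity (3.1) gives $(b-\mathcal A_\alpha p,Zz)=h/\sqrt n$. Also

$$
\|Zz\|\le\sqrt3\,\|z\|\le2\sqrt{3n}\,e^{2(n-1)\psi}.
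$$

This proves the first inequality in (6.3). The second follows from $v^*=S^{-1}F^*d$, which gives

$$
(v^*-v,f_n)=\frac{(F^*d,z)}{h^2z_{n+1}}=\frac1{h\sqrt n\,z_{n+1}}.\qquad∎
$$

*Proof of Theorem 6.1.* The upper bound is Theorem 5.3, with $s$ chosen to attain the infimum $\Gamma$ within a factor of two.

For the lower bound, first use Lemma 6.3 with $n=1$ and $s=48\epsilon$. The residual in (6.3) then exceeds $\epsilon$. A successful algorithm must therefore have

$$
k\ge\ell(48\epsilon)/3\ge\ell(\epsilon)/15. \tag{6.4}
$$

The function $N$ is nonincreasing and right-continuous, $\nu$ is continuous and increasing, and $N(1)=0$. So there is a least $s\in[\epsilon,1]$ with $N(s)\le\nu(s)$. For this $s$,

$$
\Gamma\le2\nu(s)\ell(s).
$$

If $\nu(s)<60$, then $\Gamma\le120\,\ell(\epsilon)$, and (6.4) finishes the proof.

Otherwise $s>\epsilon$. Let $n=\lfloor\nu(s)/60\rfloor\ge\nu(s)/120$. For $s'$ slightly below $s$ we have $N(s')>\nu(s')>n$. Hence $\sigma_n\ge s$, and Lemma 6.3 is applicable. By (5.1),

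$$
\sinh(10n\psi)\ge e^{2n\psi}\sinh(8n\psi)\ge8n\,e^{2n\psi}\,\frac{\sqrt\alpha}{2h},
$$

and

$$
10n\psi\le60n\operatorname{arsinh}(\sqrt\alpha/s)\le\operatorname{arsinh}(\sqrt\alpha/\epsilon).
$$

The residual in (6.3) thus exceeds $\sqrt\alpha/\sinh(10n\psi)\ge\epsilon$. We conclude that $k\ge n\ell(s)/3\ge\Gamma/720$. ∎

*Proof of Proposition 6.2.* Use Lemma 6.3 with $s=\alpha^{1/4}$ and $n=N(s)\asymp\ln(e/\alpha)$. Then $\psi\le6\alpha^{1/4}$, so $n\psi\to0$ and $h\sqrt n\to0$ as $\alpha\to0$. The error in (6.3) exceeds $1$ for small $\alpha$. Hence $k\ge n\ell(s)/3$, which is the claimed bound. ∎

## 7. Conclusion

The right-hand side of the optimality system is bounded in the $|\mathcal A_\alpha|^{-1/2}$ norm uniformly in $\alpha$. For severely ill posed problems with fixed data and a zero initial guess, this replaces the $O(\ln^2(1/\alpha))$ residual count of [14] by one that stays bounded as $\alpha\to0$. Scalar weights in the preconditioner remove the product $\ln(1/\alpha)\ln(1/\epsilon)$ for arbitrary right-hand sides. For a residual tolerance relative to the data, they make MINRES worst-case optimal among deterministic algorithms based on products with the blocks, whatever the decay of the singular values.

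Two questions remain open here. The weighted operator can have eigenvalues of size $\omega^4\alpha$, and we have neither analyzed nor tested its behavior in floating point arithmetic. We also do not know whether Theorem 6.1 extends to randomized algorithms.

## Appendix A. Proof of Lemma 5.5

By scaling we may assume $a=1$. For odd $j$, the function

$$
U_j(x)=\sin(j\arcsin x)/x
$$

is an even polynomial of degree $j-1$. It satisfies $U_j(0)=j$ and $|U_j(x)|\le\min\{j,1/|x|\}$ on $[-1,1]$. Moreover $U_j(\mathrm i\sinh\psi)=\sinh(j\psi)/\sinh\psi$.

*The cluster.* Let $j=2n+1$ and

$$
Q(\lambda)=\frac{\sinh\psi}{\sinh(j\psi)}\,U_j(x),\qquad \lambda=\beta+\tau^2x^2.
$$

Then $Q$ has degree $n$ and $Q(0)=1$. For $0\le x\le1$ we have $\sqrt\lambda\le\sqrt\beta+\tau x$, and hence

$$
\sqrt\lambda\,|Q(\lambda)|\le\sqrt\beta\,\frac{j\sinh\psi+1}{\sinh(j\psi)}\le\frac{3\sqrt\beta}{2\sinh(j\psi/2)}\le\frac{2\sqrt\beta}{\sinh(n\psi)}. \tag{A.1}
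$$

The middle step uses $j\sinh\psi+1\le2\sinh(j\psi/2)+1\le3\cosh(j\psi/2)$.

The zeros of $Q$ are $\beta+\tau^2\sin^2(i\pi/j)$ for $1\le i\le n$. They are at most $1$, and their product is at least $(\tau^2/4)^n$, because $\prod_{i=1}^n\sin^2(i\pi/j)=j4^{-n}$. Put

$$
\Phi(\lambda)=Q(\lambda)\prod_{i=1}^m(1-\lambda/\lambda_i).
$$

Then $\Phi$ vanishes at the $\lambda_i$, satisfies $|\Phi|\le|Q|$ on the cluster, and obeys

$$
|\Phi(\lambda)|\le(8|\lambda|/\tau^2)^{m+n}\qquad\text{for }|\lambda|\ge1. \tag{A.2}
$$

*The outer intervals.* Let $j'$ be the least odd integer with $j'\ge\bar a$, and put $R_1(\lambda)=U_{j'}(\lambda/\bar a)/j'$. On $[-\bar a,\bar a]$ we have $|R_1|\le1$ and $|\lambda R_1|\le1$. Its degree is at most $\bar a+1\le2+2/g'$.

Let $\delta=\tau^3/32$. Let $R_2$ be the Chebyshev polynomial for $[1,\bar a^2]$ of degree $\lceil\ln(2/\delta)/g'\rceil$, evaluated at $\lambda^2$ and normalized by $R_2(0)=1$. The standard Chebyshev estimate gives $|R_2|\le1$ on $[-1,1]$ and $|R_2|\le\delta$ for $1\le|\lambda|\le\bar a$.

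Thus $R=R_1R_2$ satisfies $R(0)=1$, $\ |R|\le1$ on $[-1,1]$, and $|\lambda R|\le\delta$ on the outer intervals.

*The product.* Take $P=\Phi R^{m+n+1}$, which has the stated degree. On the cluster the required bound is (A.1), and $P(\lambda_i)=0$. On the outer intervals, (A.2) gives

$$
\sqrt{|\lambda|}\,|P(\lambda)|\le\delta\,(8\delta/\tau^2)^{m+n}\le(\tau/4)^n.
$$

Finally, $e^\psi=(\sqrt\beta+\sqrt{\beta+\tau^2})/\tau\le2/\tau$. By (5.1) and $n\le2^{n-1}$,

$$
\frac{2\sqrt\beta}{\sinh(n\psi)}=\frac{2\tau\sinh\psi}{\sinh(n\psi)}\ge\frac{2\tau}{n\,e^{(n-1)\psi}}\ge(\tau/4)^n.\qquad∎
$$

## Appendix B. Evaluation of $\Gamma$

*Exponential decay.* Write $\Lambda=\ln(1/\epsilon)$, $x=\ln(e/s)$ and $E=N(s)+\nu(s)$. Note that $N(s)+1\asymp x$.

For $s=\max\{\epsilon,\alpha e^{-\sqrt\Lambda}\}$ we have $x\le\bar L$ and $\nu(s)\le C(1+\sqrt\Lambda)$. This gives the upper bound in (6.1).

For the lower bound, let $s\in[\epsilon,1]$ be arbitrary. Put $\nu=\nu(s)$ and $\chi=\operatorname{arsinh}(\sqrt\alpha/s)$. By (5.1),

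$$
s/\epsilon=\sinh(\nu\chi)/\sinh\chi\le\nu e^{\nu\chi}. \tag{B.1}
$$

Since $\chi\le\ln(3/s)\le2x$, taking logarithms gives $\Lambda\le4\nu x$.

Next, either $\nu\chi\ge1$, in which case $\nu\ge s/\sqrt\alpha$, or (B.1) gives $\nu\ge s/(e\epsilon)$. With $\xi=\max\{\alpha,\epsilon\}$, both cases imply $\nu\ge s/(e\sqrt\xi)$.

If $s>\xi^{1/4}$, it follows that $\nu\ge c\ln^2(e/\xi)$. If $s\le\xi^{1/4}$, then $x\ge\frac14\ln(e/\xi)$. Since $E\ge cx$ and $x\ge1$, we obtain $Ex\ge c\ln^2(e/\xi)$ in either case.

Together with $Ex\ge\Lambda/4$, this shows that $Ex\ge c\bar L^2$, and hence also $E\ge c\bar L$. Therefore

$$
E\,\ell(s)=E+Ex/g\ge c(\bar L+\bar L^2/g).
$$

*Algebraic decay.* If $\alpha\le\epsilon^2$, then $\nu(s)\asymp s/\epsilon$, while $N(s)+1\asymp s^{-1/q}$. On $(0,1]$ the function $s^{-1/q}\ell(s)$ decreases and $s\ell(s)$ increases. The infimum is therefore attained, up to a constant, at $s=\epsilon^{q/(q+1)}$. This proves (6.2).
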